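\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\BH}{\mathrm{BH}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the average relative entropy formulas\\ for Hilbert-Schmidt and Bures-Hall random states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average relative entropy of two independent random states, each from the Hilbert-Schmidt or the Bures-Hall ensemble, was found exactly by Wei. That derivation takes as input the mean entropy formulas of Page and of Sarkar-Kumar and Wei. We give an elementary proof that assumes neither formula and treats both ensembles together, for every dimension $m$ and all real ensemble parameters $n_1,n_2\geq m$. The idea is to deform the ensemble along with the power in $\tr\rho^{\theta}$. The average of $\tr\rho^{\theta}$ is then a single product, whose derivative at $\theta=1$ gives the mean entropy. No orthogonal polynomials, correlation kernels, or lattice equations are needed.
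\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

Random states describe the typical behavior of a quantum system about which little is known. The two standard models are the Hilbert-Schmidt (HS) and Bures-Hall (BH) ensembles of $m\times m$ density matrices, recalled in Section~\ref{sec:ens}. Each has a parameter $n=m+\alpha$ with $\alpha\geq0$, which for integer $n$ is the dimension of the environment. How well two states can be told apart is measured by the relative entropy
\begin{equation}\label{eq:D}
D(\rho\|\sigma)=\tr(\rho\ln\rho)-\tr(\rho\ln\sigma).
\end{equation}
Kudler-Flam~\cite{Kudler21} found its average over independent Hilbert-Schmidt states in the limit of large dimension. Wei~\cite{Wei26} obtained the exact average for both ensembles, and the variance has since been computed in~\cite{WW26}.

In this work we give a short, self-contained proof of Wei's formulas. To state them, let $\psi_0=\Gamma'/\Gamma$ be the digamma function and put
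\begin{align}
S_{\HS}(n)&=\psi_0(mn+1)-\psi_0(n)-\frac{m+1}{2n},\label{eq:SHS}\\
S_{\BH}(n)&=\psi_0\Big(mn-\frac{m^2}{2}+1\Big)-\psi_0\Big(n+\frac12\Big),\label{eq:SBH}\\
L_{\HS}(n)&=\psi_0(mn)-\frac{n}{m}\psi_0(n)+\frac{\alpha}{m}\psi_0(\alpha)+1,\label{eq:LHS}\\
L_{\BH}(n)&=\psi_0\Big(mn-\frac{m^2}{2}\Big)-\frac{2n-m}{m}\Big(\psi_0\Big(n-\frac m2\Big)+\psi_0\Big(n-\frac m2+\frac12\Big)\Big)\nonumber\\
&\quad+\frac nm\psi_0(n)+\frac{\alpha}{m}\Big(\psi_0(\alpha)+2\psi_0\Big(\alpha+\frac12\Big)\Big)+1.\label{eq:LBH}
\end{align}
Here $\alpha=n-m$, and at $\alpha=0$ the product $\alpha\psi_0(\alpha)$ stands for its limit $-1$.

\begin{proposition}[Wei~\cite{Wei26}]\label{prop:main}
Let $m\geq1$ be an integer, let $n_1,n_2\geq m$ be real, and let $X,Y\in\{\HS,\BH\}$. If $\rho_X$ and $\sigma_Y$ are independent $m\times m$ density matrices from the ensembles $X$ and $Y$ with parameters $n_1$ and $n_2$, then
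\begin{equation}\label{eq:main}
\E\left[D(\rho_X\|\sigma_Y)\right]=L_Y(n_2)-S_X(n_1).
\end{equation}
\end{proposition}

The choices $(X,Y)=(\HS,\HS)$, $(\BH,\BH)$, and $(\BH,\HS)$ are Propositions~1, 2, and~3 of~\cite{Wei26}. The remaining choice is Eq.~(69) of its arXiv version.

Most of the difficulty lies in the first term of~(\ref{eq:D}), that is, in showing that $S_X(n)$ is the mean von Neumann entropy. In~\cite{Wei26} this fact is quoted, as are the normalization constants of the ensembles. Formula~(\ref{eq:SHS}) was conjectured by Page~\cite{Page93} and proved in~\cite{Foong94,Ruiz95,Sen96}, the latter two proofs using integrals of Laguerre polynomials. A recent approach through characters of the symmetric group is given in~\cite{Gersdorff26}. Formula~(\ref{eq:SBH}) was conjectured by Sarkar and Kumar~\cite{Kumar19} and proved by Wei~\cite{Wei20} with the Meijer G-function kernels of the Cauchy two-matrix model. It was later rederived from biorthogonal polynomials~\cite{WeiWitte} and from a recurrence for spectral moments~\cite{WHW26}. Sohail and Wei~\cite{SW26} treated a third ensemble from its eigenvalue density alone, and proposed doing the same for these two.

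The simplest earlier proof of both entropy formulas that we know is due to Huang, Wei, Wei, and Forrester~\cite{HWWF26}. In the Bures-Hall case, they write a tau function as a Pfaffian by the identities of Schur and de Bruijn, invoke the B-Toda lattice equation that it satisfies, and derive and solve an inhomogeneous second-order difference equation in $m$. Of these ingredients we keep only a form of Schur's identity, which we prove in a few lines.

Our route goes through a deformation of the eigenvalue densities. Let $\epsilon=0$ for the Hilbert-Schmidt ensemble and $\epsilon=1$ for the Bures-Hall ensemble. On the simplex $\lambda_i>0$, $\sum_i\lambda_i=1$, consider the probability density
\begin{equation}\label{eq:f}
f_\theta(\lambda)\propto\prod_{1\leq i<j\leq m}\frac{(\lambda_i-\lambda_j)(\lambda_i^\theta-\lambda_j^\theta)}{(\lambda_i+\lambda_j)^\epsilon}\prod_{i=1}^m\lambda_i^{b-(m-1)\theta-1},
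\end{equation}
and write $\E_\theta$ for the average over it. The original ensembles correspond to $\theta=1$ and $b=n-\epsilon/2$.

\begin{proposition}\label{prop:moment}
Let $\epsilon\in\{0,1\}$, $\theta>0$, and $b>(m-1)\theta$. With $h=(1-\epsilon)\binom m2$ and $d_\theta=mb-\theta\binom m2+h$, one has
\begin{equation}\label{eq:moment}
\E_\theta\Big[\sum_{i=1}^m\lambda_i^\theta\Big]=\Big(1+\frac{h(\theta-1)}{d_\theta}\Big)\frac{\Gamma(b+\theta)}{\Gamma(b+1)}\,\frac{\Gamma(d_\theta+1)}{\Gamma(d_\theta+\theta)}.
\end{equation}
\end{proposition}

It is standard to obtain the entropy by differentiating the average of $\tr\rho^\theta$ at $\theta=1$. Over a fixed ensemble, this average is a hypergeometric-type sum. Our observation is that \emph{the ensemble may vary with $\theta$ without changing the derivative}, because $\tr\rho=1$ in every ensemble. The variation~(\ref{eq:f}) leaves just one term of the sum, and both~(\ref{eq:SHS}) and~(\ref{eq:SBH}) can be read off from~(\ref{eq:moment}).

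The densities~(\ref{eq:f}) are known. For $\epsilon=0$ they are the fixed-trace Muttalib-Borodin ensemble~\cite{Muttalib95,Borodin98}. For $\epsilon=1$ they are the fixed-trace version of the deformed Bures ensemble of Forrester and Li~\cite{FL18}, whose von Neumann entropy Wei and Witte~\cite{WeiWitte} computed for each $\theta$ from the one-point density. Without the trace constraint, the average in~(\ref{eq:moment}) is, up to sign, a coefficient of the averaged characteristic polynomial in the variables $\lambda_i^\theta$, so Proposition~\ref{prop:moment} is implicit in that theory. What we believe to be new is its use to obtain the entropy of the undeformed ensembles. For the second term of~(\ref{eq:D}) we follow~\cite{Wei26} in differentiating a normalization constant. The unitary integral evaluated there is replaced by the familiar fact $\E[\rho]=I_m/m$, which is used in the same way in~\cite{Kirby26}, for example.

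\section{Proofs of Main Results}\label{sec:proof}

Section~\ref{sec:ens} recalls the ensembles and evaluates the one integral that we need. Section~\ref{sec:comp} deduces Proposition~\ref{prop:moment} from it, and then Proposition~\ref{prop:main}.

\subsection{Generic state ensembles and their normalization}\label{sec:ens}

On positive definite $m\times m$ matrices of unit trace, the Hilbert-Schmidt and Bures-Hall ensembles have densities proportional to
\begin{equation}\label{eq:ens}
(\det\rho)^\alpha\qquad\text{and}\qquad(\det\rho)^\alpha\int\ee^{-\tr(\rho Z^2)}\dd Z,
\end{equation}
respectively, where $Z$ ranges over Hermitian matrices. Both are invariant under unitary conjugation. In an eigenbasis of $\rho$ we have $\tr(\rho Z^2)=\sum_i\lambda_iZ_{ii}^2+\sum_{i<j}(\lambda_i+\lambda_j)|Z_{ij}|^2$, so the Gaussian integral is proportional to $\prod_i\lambda_i^{-1/2}\prod_{i<j}(\lambda_i+\lambda_j)^{-1}$. Including the usual Jacobian $\prod_{i<j}(\lambda_i-\lambda_j)^2$ of diagonalization, the eigenvalue density is~(\ref{eq:f}) with $\theta=1$ and $b=n-\epsilon/2$, as claimed.

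Write $\mathrm{d}\lambda=\delta(1-\sum_i\lambda_i)\prod_i\mathrm{d}\lambda_i$ for the measure on the simplex, and set
\begin{equation}
\Delta(x)=\prod_{i<j}\frac{x_i-x_j}{(x_i+x_j)^\epsilon}.
\end{equation}
This function of $m$ variables is antisymmetric and homogeneous of degree $h$. The following lemma is of a classical kind. For $\epsilon=0$ it amounts to the average of a Schur function over the Laguerre ensemble, and for $\epsilon=1$ it is an instance of the Pfaffian method of Schur~\cite{Schur11} and de Bruijn~\cite{deBruijn55}. We prove it directly.

\begin{lemma}\label{lem:int}
For $a_1,\dots,a_m>0$ with sum $|a|$,
\begin{equation}\label{eq:C}
C(a):=\frac1{m!}\int\Delta(\lambda)\det\big(\lambda_i^{a_j-1}\big)_{i,j=1}^m\dd\lambda=\frac{\Delta(a)\prod_{j}\Gamma(a_j)}{\Gamma(|a|+h)}.
\end{equation}
\end{lemma}

\begin{proof}
By antisymmetry, the $m!$ terms of the determinant contribute equally, so that $C(a)=\int\Delta(\lambda)\prod_i\lambda_i^{a_i-1}\dd\lambda$. Multiplying by $\Gamma(|a|+h)=\int_0^\infty r^{|a|+h-1}\ee^{-r}\dd r$ and substituting $x=r\lambda$ gives $\int_{(0,\infty)^m}\Delta(x)\prod_ix_i^{a_i-1}\ee^{-x_i}\dd x$. The claim is therefore that
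\begin{equation}\label{eq:gamma}
\E[\Delta(x)]=\Delta(a)
\end{equation}
for independent gamma variables $x_i$ with shape parameters $a_i$.

For $\epsilon=0$, the rows of $\Delta(x)=\det(x_i^{m-j})$ are independent, so the average can be taken entrywise. Since $\E[x_i^k]=a_i(a_i+1)\cdots(a_i+k-1)$ is a monic polynomial of degree $k$ in $a_i$, column operations give $\det(a_i^{m-j})=\Delta(a)$.

For $\epsilon=1$, let $q_{ij}=(x_i-x_j)/(x_i+x_j)$. The beta variable $x_i/(x_i+x_j)$ has mean $a_i/(a_i+a_j)$, so $\E[q_{ij}]=(a_i-a_j)/(a_i+a_j)$. This proves~(\ref{eq:gamma}) for $m=2$, and $m=1$ is trivial. For larger $m$ we use the row expansion of Schur's Pfaffian,
\begin{equation}\label{eq:schur}
\Delta(x)=\frac{1-(-1)^m}{2}\,\Delta(x_2,\dots,x_m)+\sum_{j=2}^m(-1)^jq_{1j}\,\Delta(x_2,\dots,\widehat{x_j},\dots,x_m),
\end{equation}
where the hat marks an omitted variable. The two factors in each summand are independent. By induction, averaging the right side of~(\ref{eq:schur}) simply replaces $x$ by $a$, which is~(\ref{eq:gamma}).

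To verify~(\ref{eq:schur}), we may take $x_2,\dots,x_m$ positive and distinct. Partial fractions in $x_1$ give $\prod_{j\geq2}q_{1j}=c+\sum_{j\geq2}c_jq_{1j}$. The pole at $x_1=-x_j$ shows that $c_j=\prod_{k\neq1,j}q_{jk}^{-1}$, and adding the values at $x_1=0$ and $x_1=\infty$ shows that $2c=1-(-1)^m$. Multiplication by $\Delta(x_2,\dots,x_m)$ yields~(\ref{eq:schur}).
\end{proof}

\subsection{Computation of the averages}\label{sec:comp}

From now on the exponents form the arithmetic progression
\begin{equation}\label{eq:a}
a=\big(b,\ b-\theta,\ \dots,\ b-(m-1)\theta\big),
\end{equation}
for which $|a|+h=d_\theta$. By the Vandermonde determinant in the variables $\lambda_i^\theta$, the density~(\ref{eq:f}) is
\begin{equation}\label{eq:fdet}
f_\theta(\lambda)=\frac{\Delta(\lambda)\det\big(\lambda_i^{a_j-1}\big)}{m!\,C(a)}.
\end{equation}

\subsubsection*{Proof of Proposition~\ref{prop:moment}}

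Expanding the determinants over permutations shows that
\begin{equation}
\Big(\sum_{k=1}^m\lambda_k^\theta\Big)\det\big(\lambda_i^{a_j-1}\big)=\sum_{k=1}^m\det\big(\lambda_i^{a_j+\theta\delta_{jk}-1}\big).
\end{equation}
For $k\geq2$ we have $a_k+\theta=a_{k-1}$, so the $k$-th determinant has two equal columns and vanishes. (This is the simplest case of Pieri's rule.) With $a^+=(b+\theta,a_2,\dots,a_m)$, Lemma~\ref{lem:int} now gives
\begin{equation}\label{eq:ratio}
\E_\theta\Big[\sum_i\lambda_i^\theta\Big]=\frac{C(a^+)}{C(a)}=\frac{\Delta(a^+)}{\Delta(a)}\,\frac{\Gamma(b+\theta)}{\Gamma(b)}\,\frac{\Gamma(d_\theta)}{\Gamma(d_\theta+\theta)}.
\end{equation}
Only the factors of $\Delta$ involving the first entry change, and their ratios telescope:
\begin{equation}
\frac{\Delta(a^+)}{\Delta(a)}=\prod_{k=1}^{m-1}\frac{k+1}{k}\Big(\frac{2b-k\theta}{2b-(k-1)\theta}\Big)^{\epsilon}=\frac{mb-\epsilon\theta\binom m2}{b}=\frac{d_\theta+h(\theta-1)}{b}.
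\end{equation}
Substituting this into~(\ref{eq:ratio}) proves~(\ref{eq:moment}).\qed

\subsubsection*{Proof of Proposition~\ref{prop:main}}

Fix one of the ensembles, with parameter $n=m+\alpha$. Put $b=n-\epsilon/2$ and $d=d_1=mn-\epsilon m^2/2$. At $\theta=1$ every $a_j$ is at least $1/2$, and $|\Delta|\leq1$ on the simplex. Hence, for all nearby values of $\theta$ and $b$, the density~(\ref{eq:fdet}) is at most a fixed multiple of $\prod_i\lambda_i^{-3/4}$. This bound is integrable, also after multiplication by $|\sum_i\ln\lambda_i|$, and it justifies the limit and the derivative taken under the integral below.

\medskip\noindent\emph{The mean entropy.} Since $\sum_i\lambda_i=1$,
\begin{equation}\label{eq:quot}
\frac{\E_\theta\big[\sum_i\lambda_i^\theta\big]-1}{\theta-1}=\E_\theta\Big[\sum_i\frac{\lambda_i^\theta-\lambda_i}{\theta-1}\Big]\longrightarrow\E_1\Big[\sum_i\lambda_i\ln\lambda_i\Big]\qquad(\theta\to1),
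\end{equation}
where each quotient in the sum is bounded in absolute value by $\lambda_i^{1/2}|\ln\lambda_i|\leq1$ for $\theta\geq1/2$. Thus $\E[\tr(\rho\ln\rho)]$ is the derivative of~(\ref{eq:moment}) at $\theta=1$. At that point each of the three factors in~(\ref{eq:moment}) equals $1$ whatever the value of $d_\theta$, so the variation of $d_\theta$ does not contribute, and
\begin{equation}\label{eq:S}
\E[\tr(\rho\ln\rho)]=\frac hd+\psi_0(b+1)-\psi_0(d+1).
\end{equation}
For $\epsilon=1$ we have $h=0$, and this is $-S_{\BH}(n)$. For $\epsilon=0$ we have $h/d=(m-1)/(2n)$ and $\psi_0(b+1)=\psi_0(n)+1/n$, and it is $-S_{\HS}(n)$.

\medskip\noindent\emph{The mean log-determinant.} Keep $\theta=1$, so that the entries of $a$ are $\alpha+j-\epsilon/2$ for $j=m,\dots,1$. Increasing $b$ by $t$ multiplies the integrand in~(\ref{eq:C}) by $(\prod_i\lambda_i)^t$. Therefore
\begin{equation}\label{eq:logdet}
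\E[\ln\det\rho]=\frac{\partial}{\partial b}\ln C(a)=-m\psi_0(d)+\sum_{j=1}^m\bigg(\psi_0\Big(\alpha+j-\frac\epsilon2\Big)-\sum_{i=1}^{j-1}\frac{2\epsilon}{2\alpha+i+j-1}\bigg).
\end{equation}
To put this in closed form we use
\begin{align}
\sum_{j=1}^m\psi_0(x+j)&=(x+m)\psi_0(x+m)-x\psi_0(x)-m,\label{eq:sum}\\
2\psi_0(2x)&=\psi_0(x)+\psi_0\Big(x+\frac12\Big)+2\ln2.\label{eq:dup}
\end{align}
The first identity telescopes by $\psi_0(x+1)=\psi_0(x)+1/x$, and the second is the duplication formula. As~(\ref{eq:logdet}) is continuous at $\alpha=0$, we may assume $\alpha>0$.

For $\epsilon=0$, identity~(\ref{eq:sum}) turns~(\ref{eq:logdet}) into $-mL_{\HS}(n)$. For $\epsilon=1$, the inner sum is $2\psi_0(2\alpha+2j-1)-2\psi_0(2\alpha+j)$, so by~(\ref{eq:dup}) the $j$-th summand is $2\psi_0(2\alpha+j)-\psi_0(\alpha+j)-2\ln2$. By~(\ref{eq:sum}), the right side of~(\ref{eq:logdet}) becomes
\[
-m\psi_0(d)+2(2n-m)\psi_0(2n-m)-4\alpha\psi_0(2\alpha)-n\psi_0(n)+\alpha\psi_0(\alpha)-m-2m\ln2.
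\]
Applying~(\ref{eq:dup}) at $x=n-m/2$ and at $x=\alpha$ cancels the $\ln2$ term and gives $-mL_{\BH}(n)$.

\medskip\noindent\emph{The relative entropy.} The matrix $\E[\rho_X]$ has unit trace and commutes with every unitary matrix, so it equals $I_m/m$. The matrix $\ln\sigma_Y$ is integrable because its norm is at most $-\ln\det\sigma_Y$. By independence,
\begin{equation}
\E[\tr(\rho_X\ln\sigma_Y)]=\tr\big(\E[\rho_X]\,\E[\ln\sigma_Y]\big)=\frac1m\E[\ln\det\sigma_Y]=-L_Y(n_2).
\end{equation}
Subtracting this from $\E[\tr(\rho_X\ln\rho_X)]=-S_X(n_1)$ proves~(\ref{eq:main}) in all four cases.\qed

\end{document}
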